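# BEHAVIORAL PORTFOLIO SELECTION: STABILITY CRITERIA FOR COMPLETE AND INCOMPLETE MARKETS

Claude

*Autonomous unpublished manuscript*

We study an agent with nonnegative wealth, a continuous nonconcave utility, and distorted probabilities along a weakly convergent sequence of markets. Two settings are treated. In the first, the markets are complete, their atoms vanish, and the limit is atomless. In the second, the markets may be incomplete, jumps vanish, martingale densities converge, the distortions are continuous, and the continuous limit price does not come to rest before the horizon. When the limiting value grows sublinearly, we prove that the values converge if and only if the utility obtainable from very large payoffs is asymptotically negligible. This extends a theorem of Reichlin and, together with a counterexample, answers a question of Bayraktar, Dolinsky, and Guo. For complete markets with an atomless limit, we express the criterion as a series test. We also characterize the sequences along which all rank-dependent values converge at the continuity points of the limiting value. For symmetric binomial approximations of the Black–Scholes model, we obtain the optimal rate $1/n$ for utilities bounded below, under compatible power bounds on the utility and on the derivatives of the distortions.

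KEY WORDS: portfolio selection, nonconcave utility, probability distortion, incomplete markets, stability, rate of convergence.

## 1. INTRODUCTION

Behavioral portfolio theory replaces expected concave utility by functionals with a reference point, a nonconcave utility, and distorted probabilities (Tversky and Kahneman 1992). In a fixed complete market, the resulting problems are analyzed by Jin and Zhou (2008), Carlier and Dana (2011), and He and Zhou (2011). Since any market model must be estimated or discretized, one also needs to know whether the solutions depend continuously on the model.

For expected concave utility, this question has a long history; see He (1991) and Larsen and Žitković (2007). Kreps and Schachermayer (2020) prove convergence along random walk approximations of the Black–Scholes model when the asymptotic elasticity is below one, and they give a counterexample without this condition. Hubalek and Schachermayer (2021) remove the condition for binomial models whose up-probability is at least $1/2$. Wong et al. (2025) treat criteria that combine utility with a convex downside risk.

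The closest work on behavioral preferences is Reichlin (2016, Theorem 2.9). He proves convergence of values and, along subsequences, of maximizers in complete markets with weakly convergent pricing densities. He assumes power growth of the preferences and uniform integrability of all negative powers of the densities. With a distortion, he also requires a nonnegative utility and a limiting density with a continuous distribution. Bayraktar, Dolinsky, and Guo (2020) prove stability in incomplete markets for expected concave utility. In their Section 3.3, they ask whether Reichlin's result extends to the incomplete case.

We make three contributions.

*A criterion for complete and incomplete markets.* We introduce a function $e$ that measures the utility obtainable from payoffs escaping to infinity. Theorem 2.5 shows that $e\equiv0$ implies stability, and that it is necessary when the limiting value is sublinear. The theorem covers weakly convergent complete markets with vanishing atoms and an atomless limit, without Reichlin's further restrictions. For continuous distortions, it also covers the markets of Bayraktar et al., provided that the limit price keeps moving up to the horizon. Example 2.7 shows that the absence of atoms cannot replace this proviso.

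*Stability for all agents at once.* For complete markets with an atomless limit, Theorem 2.6 gives three conditions on the markets alone. They hold if and only if the values converge, at continuity points of the limiting value, for every monotone law-invariant functional that is continuous under truncation.

*Binomial models.* Theorem 3.2 shows that the usual binomial schemes satisfy these conditions exactly when the limiting up-probability is at least $1/2$. This extends the theorem of Hubalek and Schachermayer to all such functionals. Under the bounds mentioned in the abstract, we also obtain the rate $1/n$ for symmetric schemes and $n^{-1/2}$ for the others. We know of no earlier rate for general nonconcave utilities with distortions.

Several of our tools come from earlier work. The price of a distribution is due to Dybvig (1988). Separating a bounded part from an escaping part is in the spirit of Lions (1984). The conditioning and superhedging step in Section 4.2 is taken from Bayraktar et al. That nonconcave agents gamble near the horizon is familiar from Carpenter (2000), and Xu and Zhou (2013) use Skorokhod embedding for distorted preferences. The Appendix follows the beta integral approach of Carter and Pollard (2004). Hubalek and Schachermayer also rely on Gaussian domination of binomial tails. Dong, Roth, and Su (2022) prove an unweighted $1/n$ approximation of symmetric binomial testing curves, whereas we need weighted and relative errors.

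Section 2 contains the main results and the counterexample, and Section 3 the applications. The proofs occupy Sections 4 and 5 and the Appendix.

## 2. PROBLEM FORMULATION AND MAIN RESULTS

A *payoff* is a nonnegative random variable $f$. We identify its law with the survival function $G_f(y)=P[f>y]$ and write $\Rightarrow$ for weak convergence. The standard normal distribution function is $\Phi$.

### 2.1. Models and Optimization Problems

The $n$th model is defined on $(\Omega^n,\mathcal F^n,P^n)$, and $n=0$ denotes the limit.

A *complete model* is given by a probability $Q^n\sim P^n$ with density $\varphi^n$. Its budget set $C^n(x)$ consists of the payoffs with $E_{Q^n}[f]\le x$. Let $\delta_n$ be the largest $P^n$-probability of an atom, with $\delta_n=0$ if there is none. Using the quantile function $q_{\varphi^n}$, define
$$L_n(u):=\int_0^u q_{\varphi^n}(t)\,dt .$$
This is an increasing convex bijection of $[0,1]$.

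**ASSUMPTION 2.1 (complete case).** All models are complete, the limit space is atomless, $\varphi^n\Rightarrow\varphi^0$, and $\delta_n\to0$.

Alternatively, a model is given by an $\mathbb R^d$-valued semimartingale $(S^n_t)_{t\le T}$ and a filtration satisfying the usual conditions. Then $C^n(x)$ consists of the payoffs dominated by the terminal value of a nonnegative wealth process $x+\int H\,dS^n$. Let $\mathcal M^n$ be the set of equivalent local martingale measures.

**ASSUMPTION 2.2 (incomplete case).**

(a) $S^0$ is continuous, its filtration is the usual augmentation of its natural filtration, $\mathcal F^0=\mathcal F^0_T$, $\mathcal M^0\ne\emptyset$, and $S^n\Rightarrow S^0$ in the Skorokhod space.

(b) There are adapted left-continuous processes $J^n$ with $\sup_{s\le t}|\Delta S^n_s|\le J^n_t$ for all $t$, and $J^n_T\to0$ in probability.

(c) For each $Q\in\mathcal M^0$, there are $Q^n\in\mathcal M^n$ with $(S^n,dQ^n/dP^n)\Rightarrow(S^0,dQ/dP^0)$.

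(d) For each $t<T$, the process $S^0$ is almost surely not constant on $[t,T]$.

Conditions (a)–(c) are those of Bayraktar et al. (2020). The additional condition (d) holds, for example, whenever the limit has strictly positive volatility.

In both cases, $C^n(x)=xC^n(1)$ is convex and solid and contains the constant $x$. We write $\mathcal D^n(x)$ for the set of laws of its elements.

**DEFINITION 2.3.** Let $U:(0,\infty)\to\mathbb R$ be continuous and nondecreasing, with $U(0):=U(0+)\ge-\infty$. Fix a reference point $y_*>0$ and normalize $U(y_*)=0$. Let the *distortions* $w,\bar w:[0,1]\to[0,1]$ be nondecreasing and fix $0$ and $1$. The associated *prospect functional* is
$$
\begin{aligned}
V(f)&:=\int_0^\infty w(P[U(f)>t])\,dt-\int_0^\infty\bar w(P[U(f)<-t])\,dt\\
&\;=\int_{y_*}^\infty w(G_f)\,dU-\int_0^{y_*}\bar w(1-G_f)\,dU,
\end{aligned}\tag{2.1}
$$
with $V(f):=-\infty$ if the subtracted integral is infinite.

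Identity distortions give expected utility. If $\bar w(u)=1-w(1-u)$ and $U(0)>-\infty$, then $V(f)$ equals, up to a constant, the *rank-dependent utility* $\int_0^\infty w(G_f)\,dU$.

More generally, a *monotone functional* is a map $V$ from laws of payoffs to $[-\infty,\infty]$ that respects first-order stochastic dominance and satisfies $V(f\wedge M)\to V(f)$ as $M\to\infty$. Prospect functionals are monotone, and so is the goal-reaching criterion $P[f\ge1]$. The value of the demand problem is
$$v^n(x):=\sup\{V(f):f\in C^n(x)\},\qquad x>0 .$$
We call $V$ *stable* if $v^n(x)\to v^0(x)$ at every continuity point of the nondecreasing function $v^0:(0,\infty)\to[-\infty,\infty]$.

**DEFINITION 2.4.** For a prospect functional and $M\ge y_*$, let
$$T_M(f):=\int_M^\infty w(G_f)\,dU,\qquad e^n_M(a):=\sup_{f\in C^n(a)}T_M(f).$$
The *escape function* is $e(a):=\lim_{M\to\infty}\limsup_{n\to\infty}e^n_M(a)$ for $a>0$.

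### 2.2. Main Results

**THEOREM 2.5.** *Let $V$ be a prospect functional. Suppose that Assumption 2.1 holds, or that Assumption 2.2 holds and the distortions are continuous.*

*(i) If $e\equiv0$, then $v^0$ is finite and continuous, and $v^n\to v^0$ locally uniformly on $(0,\infty)$.*

*(ii) Suppose that $e\equiv0$ and that the distortions are continuous. Every sequence $f^n\in C^n(x)$ with $v^n(x)-V(f^n)\to0$ is tight. Each weak cluster point $G$ lies in the weak closure of $\mathcal D^0(x)$ and satisfies $V(G)=v^0(x)$. In the complete case, $G$ is the law of a maximizer for $v^0(x)$.*

*(iii) If $V$ is stable, then*
$$v^0(x)+e(a)\le v^0(x+a)\quad\text{for all }x,a>0.\tag{2.2}$$
*If $\liminf_{x\to\infty}v^0(x)/x=0$, then $V$ is stable if and only if $e\equiv0$.*

*(iv) In the complete case, $V$ is stable if and only if (2.2) holds. Moreover, $e\equiv0$ if and only if*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\sum_{j\ge J}\sigma^n_j(a,\lambda)=0\quad\text{for all }a,\lambda>0,\tag{2.3}$$
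*where $\Delta_j:=U(2^{j+1})-U(2^j)$ and*
$$\sigma^n_j(a,\lambda):=\sup\big\{\Delta_j\,w(P^n[A])-\lambda2^jQ^n[A]:\ A\in\mathcal F^n,\ 2^jQ^n[A]\le a\big\}.$$

Each term of (2.3) involves only a single digital claim. The next theorem gives conditions that do not refer to the agent. For complete models, put
$$r_n:=\inf_{0<u\le1}\frac{L_n(u)}{L_0(u)}\in[0,1].$$

**THEOREM 2.6.** *For complete models with an atomless limit space, the following are equivalent:*

*(a) $\varphi^n\Rightarrow\varphi^0$, $\delta_n\to0$, and $r_n\to1$.*

*(b) Every monotone functional is stable.*

*(c) Every rank-dependent utility with concave $U$ and continuous $w$ is stable.*

*Whenever $r_n>0$, every monotone functional satisfies $v^n(x)\le v^0(x/r_n)$.*

### 2.3. The Need for Assumption 2.2(d)

A price that moves very little still offers fair gambles of any size. These gambles disappear in the limit if the price becomes constant. In an incomplete market, they cannot always be replaced by earlier ones.

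**EXAMPLE 2.7.** We construct atomless models that satisfy Assumption 2.2(a)–(c) and along which a bounded expected utility is not stable. Let $T=2$. Take Brownian motions $B,B'$ and a fair coin $\zeta\in\{0,1\}$, all independent, and set
$$S^0_t=B_{t\wedge1}+\zeta\big(B_{t\vee1}-B_1+(t-1)^+\big),\qquad S^n_t=S^0_t+\frac{1-\zeta}{n}\big(B'_{t\vee1}-B'_1\big).$$
The $n$th filtration is the usual one generated by $(S^0,B')$. By right-continuity, $\zeta$ is known at time $1$ in all models.

Conditions (a) and (b) are clear. For (c), give $Q^n$ the same density as $Q$. This density is a function of $S^0$, so $B'$ remains a Brownian motion independent of $S^0$, and $Q^n\in\mathcal M^n$.

Let $V(f)=E[U(f)]$ with $U(y)=(y-1)^+\wedge1$. Up to a constant, this is the utility in Example 3.4 of Bayraktar et al., whose limit space is trivial. Put
$$\psi(y):=\Phi\big(\Phi^{-1}(1\wedge\tfrac y2)+1\big),$$
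and let $\ell$ be the tangent to $y/2+\psi(y)$ at $y=1$. In the $n$th model, the agent can keep one unit of cash until time $1$. She can then replicate $2\cdot1_{\{B_2-B_1>-1\}}$ if $\zeta=1$, and $2\cdot1_{\{B'_2>B'_1\}}$ if $\zeta=0$. Hence $v^n(1)\ge\ell(1)/2$.

In the limit model, let $X$ be the wealth at time $1$ obtained from initial capital $1$. By continuity, $X$ is determined by $(B_s)_{s<1}$. It is therefore independent of $\zeta$, and $E[X]\le1$. If $\zeta=0$, the final wealth is $X$. If $\zeta=1$, the bound $U(y)\le1\wedge(y/2)$ and the Neyman–Pearson lemma bound the conditional expected utility by $\psi(X)$.

The function $\psi$ is concave, and strictly so on $[0,2]$, while $U(1)<1/2$. Thus $U+\psi-\ell$ is continuous and strictly negative on $[0,\infty)$. It tends to $-\infty$, so it is at most $-\eta$ for some $\eta>0$. It follows that
$$v^0(1)\le\frac{\ell(1)-\eta}{2}<\inf_{n\ge1}v^n(1).$$
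The same argument gives $v^0(x)\le(\ell(x)-\eta)/2$ for every $x$. The gap therefore persists on an interval to the right of $1$, although $e\equiv0$.

## 3. APPLICATIONS

### 3.1. Growth Conditions

If $U$ is bounded above, then $e\equiv0$ for every distortion. For unbounded $U$, one moment bound suffices. In the case of expected utility, the following argument corresponds to Lemma 2.2 of Bayraktar et al.

**COROLLARY 3.1.** *In the setting of Theorem 2.5, let $Z^n$ be $\varphi^n$ in the complete case and the density of some $Q^n\in\mathcal M^n$ otherwise. Suppose that $\sup_{n\ge1}E_n[(Z^n)^{-\rho}]<\infty$ for some $\rho>0$, and put $\beta=\rho/(1+\rho)$. Then $e\equiv0$, provided that*
$$\int_1^\infty w(1\wedge Cy^{-\beta})\,dU(y)<\infty\quad\text{for all }C>0 .$$
*This holds if $U(y)\le K(1+y^\gamma)$ and $w(u)\le Ku^\alpha$, with $0<\gamma<\alpha$ and $\rho>\gamma/(\alpha-\gamma)$.*

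*Proof.* Hölder's inequality gives
$$P^n[A]\le E_n[(Z^n)^{-\rho}]^{1-\beta}\,Q^n[A]^\beta.\tag{3.1}$$
For $f\in C^n(a)$ we have $Q^n[f>y]\le a/y$, and hence $G_f(y)\le Cy^{-\beta}$. So $e^n_M(a)$ is bounded by a tail of the stated integral. In the power case, the interval $[2^j,2^{j+1}]$ contributes $O(2^{j(\gamma-\alpha\beta)})$, and $\alpha\beta>\gamma$. □

Reichlin's hypotheses imply these power bounds. For expected utility, this follows from his Lemma A.3, with $\alpha=1$. His hypotheses also imply $\delta_n\to0$. For expected utility, he assumes that the $Q^n$-masses of atoms vanish, which suffices by Lemma 4.1(i) below. For rank-dependent utility, $\varphi^n$ is constant on atoms and has a limit with a continuous distribution.

We thus recover his assertion on values for every distortion, and his assertion on maximizers for continuous distortions. Continuity is not listed in his definition of a distortion, but the limit passage in the proof of his Proposition 4.4 needs it.

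The corollary also covers logarithmic utility with the distortion $w(u)=\exp(-(-\log u)^\kappa)$, $0<\kappa<1$, of Prelec (1998). This distortion satisfies no power bound.

### 3.2. Binomial Approximation of the Black–Scholes Model

Let the limit be a Black–Scholes model in which $\log\varphi^0$ has variance $\theta^2$, with $\theta>0$. Then $L_0(u)=\Phi(\Phi^{-1}(u)-\theta)$. Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$,
$$\xi_n(t):=\sigma\sqrt{n+1}\,\log\frac{t(1-p)}{p(1-t)},\qquad 
\varepsilon_n:=\begin{cases}n^{-1},&p=1/2,\\ n^{-1/2},&p\ne1/2.\end{cases}$$
On $\Omega^n=\{0,1\}^n$, let the coordinates be independent, with mean $p_n$ under $P^n$ and mean $q_n$ under $Q^n$. We assume that
$$\xi_n(p_n)=O(1),\qquad \xi_n(p_n)-\xi_n(q_n)=\theta+O(\varepsilon_n).\tag{3.2}$$
A Taylor expansion verifies (3.2) for Reichlin's scheme, where $p_n=1/2$ and $q_n=(1-\theta/\sqrt n)/2$. It also does so for the schemes of Hubalek and Schachermayer, where $p_n=p$ and $\theta=1/2$.

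**THEOREM 3.2.** *Under (3.2), Assumption 2.1 holds. Moreover:*

*(i) If $p\ge1/2$, then $r_n\ge1-C\varepsilon_n$ for a constant $C$, so every monotone functional is stable. If $p<1/2$, then $r_n\to0$, so some rank-dependent utility is not stable.*

*(ii) Let $p$ be arbitrary. Let $V$ be a prospect functional with $U(0)>-\infty$ and absolutely continuous distortions such that*
$$U(y)\le K(1+y^\gamma),\qquad w'(u)\le Ku^{\alpha-1}(1-u)^{\kappa-1},\qquad \bar w'(u)\le K\big(u(1-u)\big)^{\kappa-1},$$
*where $0<\gamma<\alpha\le1$ and $0<\kappa\le1$. Then, for every $x_0>0$,*
$$\sup_{0<x\le x_0}|v^n(x)-v^0(x)|=O(\varepsilon_n).$$

The proof is given in the Appendix. Part (ii) requires no smoothness of $U$, and it allows the distortions of Tversky and Kahneman when $\gamma<\alpha$.

The order $1/n$ cannot be improved in either part. For Reichlin's scheme and $V(f)=E[\sqrt f]$, the Cauchy–Schwarz inequality gives
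$$v^n(x)=\sqrt{xE_n[1/\varphi^n]}=\sqrt x\Big(1-\frac{\theta^2}n\Big)^{-n/2}=v^0(x)\Big(1+\frac{\theta^4}{4n}+O(n^{-2})\Big).$$
The bound $v^n(x)\le v^0(x/r_n)$ then yields $r_n\le1-\theta^4/(2n)+O(n^{-2})$.

## 4. CONVERGENCE OF THE AFFORDABLE DISTRIBUTIONS

This section concerns only the markets. Write $C^n_M(x):=\{f\in C^n(x):f\le M\}$.

Every sequence $f^n\in C^n(x)$ is tight as soon as there are pricing or martingale densities $Z^n\Rightarrow Z^0>0$. Indeed,
$$P^n[f^n>y]\le P^n[Z^n\le\eta]+\frac{x}{\eta y}\quad\text{for all }\eta,y>0 .$$

### 4.1. Complete Markets

The Hardy–Littlewood inequality gives $Q^n[A]\ge L_n(P^n[A])$, with equality if $\{\varphi^n<t\}\subset A\subset\{\varphi^n\le t\}$ for some $t$. Therefore
$$E_{Q^n}[f]\ge c_n(G_f),\qquad\text{where } c_n(G):=\int_0^\infty L_n(G(y))\,dy.\tag{4.1}$$
An atomless limit space carries a uniform variable $\mathcal U$ with $\varphi^0=q_{\varphi^0}(\mathcal U)$ (Föllmer and Schied 2011, Lemma A.28). The quantile function of $G$, evaluated at $1-\mathcal U$, has law $G$ and price $c_0(G)$. Hence
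$$\mathcal D^0(x)=\{G:c_0(G)\le x\}.\tag{4.2}$$

**LEMMA 4.1.** *Let the models be complete, the limit space atomless, and $\varphi^n\Rightarrow\varphi^0$.*

*(i) $L_n\to L_0$ uniformly, and every weak cluster point of a sequence $f^n\in C^n(x)$ lies in $\mathcal D^0(x)$.*

*(ii) Suppose also that $\delta_n\to0$, and fix $M,\varepsilon>0$. For large $n$ and all $x$, each element of $C^n_M(x)$ is stochastically dominated by an element of $C^0_M(x+\varepsilon)$. The same holds with $n$ and $0$ interchanged.*

*Proof.* The quantile functions of $\varphi^n$ converge almost everywhere and have integral one. By Scheffé's lemma they converge in $L^1$, so $L_n\to L_0$ uniformly. The rest of (i) follows from (4.1), (4.2), and Fatou's lemma.

If $f\le M$, then $c_0(G_f)\le c_n(G_f)+M\|L_n-L_0\|_\infty$. This proves the first half of (ii).

For the second half, partition $\Omega^n$ into finitely many sets $B_1,B_2,\dots$ of probability at most $\eta_n:=\delta_n+1/n$. For $u\in(0,1)$, let $t$ be the lower $u$-quantile of $\varphi^n$ and set
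$$A_u:=\{\varphi^n<t\}\cup\big(\{\varphi^n=t\}\cap(B_1\cup\dots\cup B_i)\big),$$
where $i\ge0$ is minimal with $P^n[A_u]\ge u$. Put $A_0=\emptyset$ and $A_1=\Omega^n$. These sets increase with $u$, and
$$u\le P^n[A_u]\le u+\eta_n,\qquad Q^n[A_u]=L_n(P^n[A_u]).$$
Given the law $G$ of an element of $C^0_M(x)$, define
$$f(\omega):=\sup\{y\in\mathbb Q_+:\omega\in A_{G(y)}\},\qquad\sup\emptyset:=0 .$$
Then $f\le M$, and $\{f>y\}$ is the union of the sets $A_{G(y')}$ over rational $y'>y$. Thus $\{f>y\}\subset A_{G(y)}$, and $G_f\ge G$ by right-continuity. Finally,
$$E_{Q^n}[f]\le\int_0^ML_n\big(1\wedge(G(y)+\eta_n)\big)\,dy\le c_0(G)+\varepsilon$$
for large $n$, uniformly in $G$. □

### 4.2. Incomplete Markets

We use two published results. The first is the superhedging theorem (Delbaen and Schachermayer 1994). Under Assumption 2.2(a), it states that a bounded payoff $X$ with $\sup_{Q\in\mathcal M^0}E_Q[X]\le x$ belongs to $C^0(x')$ for every $x'>x$.

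The second states that, under Assumption 2.2(a) and (b), every bounded continuous $h\ge0$ on the Skorokhod space satisfies
$$\limsup_{n\to\infty}\inf_{f\in C^n(x)}E_n[(h(S^n)-f)^+]\le\inf_{f\in C^0(x)}E_0[(h(S^0)-f)^+].\tag{4.3}$$
This is Proposition 2.1 of Bayraktar et al. for the bounded utility $-(h(s)-y)^+$. The continuity of the limiting value that they require follows from concavity.

**PROPOSITION 4.2.** *Let Assumption 2.2 hold.*

*(i) Every $f\in C^0(x)$ is the weak limit of a sequence $f^n\in C^n(x)$.*

*(ii) Every weak cluster point of a sequence $f^n\in C^n(x)$ lies in the weak closure of $\mathcal D^0(x)$.*

A cluster point in (ii) may involve randomness that is absent from the limit model. We superhedge its conditional mean and recreate the missing randomness by a gamble shortly before $T$.

*Proof.* (i) By truncation, we may assume that $f$ is bounded. Choose a bounded continuous $h\ge0$ with $E_0|h(S^0)-f|<\varepsilon$. By (4.3) and solidity, for large $n$ there is $f^n\in C^n(x)$ with $E_n|h(S^n)-f^n|<2\varepsilon$. Since $h(S^n)\Rightarrow h(S^0)$ and $\varepsilon$ is arbitrary, the bounded Lipschitz distance from $G_f$ to $\mathcal D^n(x)$ tends to zero.

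(ii) 1) *The conditional mean.* Along a subsequence, $(S^n,f^n)\Rightarrow(S^0,F)$, where $F$ is defined on an extension of the limit space. Let $Z$ be the density of some $Q\in\mathcal M^0$, and let $Z^n$ be the densities from condition (c). Since $Z$ is a function of $S^0$, every cluster point of the tight sequence $(S^n,Z^n,f^n)$ has the law of $(S^0,Z,F)$. Nonnegative wealth processes are $Q^n$-supermartingales, so Fatou's lemma gives $E[ZF]\le x$.

This inequality persists when $F$ is decreased. Approximating $F$ from below, we may assume that it takes finitely many values $0\le y_0<\dots<y_k$. Put $X=E[F\mid\mathcal F^0_T]$ and fix $\varepsilon>0$. The superhedging theorem gives a nonnegative continuous wealth process $Y$ with
$$Y_0=x+\varepsilon,\qquad Y_T\ge X+\varepsilon/2 .$$

2) *A time close to the horizon.* For $t<T$, let
$$\pi_i=P[F=y_i\mid\mathcal F^0_t],\qquad X_t=\sum_i\pi_iy_i=E_0[X\mid\mathcal F^0_t].$$
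Fix an element of $\mathcal M^0$ with density process $(Z_s)$, and define $\hat Q$ by $d\hat Q/dP^0=Z_T/Z_t$. Then $\hat Q=P^0$ on $\mathcal F^0_t$, and $S^0-S^0_t$ is a local $\hat Q$-martingale on $[t,T]$.

Since $S^0$ is continuous, $\mathcal F^0_{T-}=\mathcal F^0_T$. Hence $X_t\to X$ and $Z_t\to Z_T$ almost surely as $t\uparrow T$. Using Scheffé's lemma, we can fix $t$ such that
$$P^0[Y_t<X_t]<\varepsilon,\qquad\sup_A|\hat Q[A]-P^0[A]|<\varepsilon.\tag{4.4}$$

3) *The gamble.* We use the embedding of Azéma and Yor (1979). Put
$$b_i=\frac{\sum_{j\ge i}\pi_jy_j}{\sum_{j\ge i}\pi_j}$$
whenever the denominator is positive. A continuous path starting at $b_0=X_t$ is stopped in stages. At stage $i$ it starts at $b_i$ and is stopped at once if $b_i=y_i$. Otherwise it runs until it hits $y_i$, where it is stopped, or $b_{i+1}$, where stage $i+1$ begins.

The path stays in $[y_0,y_k]$ until it is stopped. A Brownian path that enters stage $i$ is stopped at $y_i$ with probability $\pi_i/\sum_{j\ge i}\pi_j$. Its final value therefore has law $(\pi_i)$.

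By condition (d), the vectors orthogonal to all increments of $S^0$ on $[t,T]$ almost surely form a proper subspace. Fubini's theorem gives a deterministic $H\in\mathbb R^d$ such that $H^\top S^0$ is almost surely not constant on $[t,T]$. Let $\tau$ be the stopping time obtained by applying the rule to
$$R_s:=X_t+KH^\top(S^0_s-S^0_t),\qquad t\le s\le T,$$
with $\tau=\infty$ if the path has not been stopped by $T$. As $K\to\infty$, the probability that $R$ leaves $[y_0,y_k]$ tends to one. Fix $K$ with $\hat Q[\tau>T]<\varepsilon$.

By the Dambis–Dubins–Schwarz theorem, $R-X_t$ is, under $\hat Q$ and on an extension, a time change of a Brownian motion independent of $\mathcal F^0_t$. The stopping rule is invariant under time change. On $\{\tau\le T\}$, the variable $R_\tau$ therefore agrees with a variable whose conditional law is $(\pi_i)$. Since $\hat Q=P^0$ on $\mathcal F^0_t$, that variable has the law of $F$.

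4) *The strategy.* Follow $Y$ until $t$. If $Y_t\ge X_t$, hold $KH$ on $(t,\tau\wedge T]$, and otherwise stop trading. The wealth remains nonnegative, and its terminal value dominates
$$g:=R_{\tau\wedge T}1_{\{Y_t\ge X_t\}}.$$
So $g\in C^0(x+\varepsilon)$. By (4.4) and step 3, the $P^0$-law of $g$ is within $3\varepsilon$ of the law of $F$ in total variation. Hence $xg/(x+\varepsilon)\in C^0(x)$ converges weakly to $F$ as $\varepsilon\to0$. □

## 5. STABILITY OF THE DEMAND PROBLEM

### 5.1. Bounded Payoffs

Let $v^n_M(x)$ be the supremum of $V$ over $C^n_M(x)$. For $M\ge x$, it lies between $U(x)$ and $U(M)$, and it increases to $v^n(x)$ as $M\to\infty$.

**LEMMA 5.1.** *In the setting of Theorem 2.5, let $M\ge x\vee y_*$. Then $v^0_M$ is continuous at $x$, and $v^n_M(x)\to v^0_M(x)$. If the distortions are continuous, then $V(G)\le v^0_M(x)$ for every weak limit $G$ of elements of $C^0_M(x)$.*

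*Proof.* For $f\le M$ and $\eta\in(0,1)$, put $f_\eta=(1-\eta)f+\eta x/2$. Let $\varpi$ be the modulus of continuity of $U$ on $[x/2,M]$. We have $f_\eta\ge f$ on $\{f\le x/2\}$, and $U(f_\eta)\ge U(f)-\varpi(\eta M)$ elsewhere. Shifting the variable in both integrals in the first line of (2.1) gives
$$V(f_\eta)\ge V(f)-2\varpi(\eta M).\tag{5.1}$$
The map $f\mapsto f_\eta$ sends $C^0_M(x+\eta x/4)$ into $C^0_M(x-\eta x/4)$. So (5.1) proves continuity at $x$. In the complete case, convergence now follows from Lemma 4.1(ii).

Suppose that the distortions are continuous. Since $f_\eta$ takes values in $[\eta x/2,M]$, bounded convergence shows that $V(f_\eta)$ is a weakly continuous function of the law of $f$. By (5.1), its supremum over $C^n_M(x)$ lies between $v^n_M(x)-2\varpi(\eta M)$ and $v^n_M(x)$, for every $n\ge0$.

In the incomplete case, Proposition 4.2 and truncation at $M$ show that these suprema converge to the one for $n=0$. Letting $\eta\to0$ gives $v^n_M(x)\to v^0_M(x)$.

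In both cases, weak continuity and (5.1) give $V(G)\le v^0_M(x)+2\varpi(\eta M)$. This proves the last assertion. □

As an increasing limit of the functions $v^0_M$, the function $v^0$ is in particular left-continuous.

### 5.2. The Contribution of Large Payoffs

*Proof of Theorem 2.5.* Whenever the loss integral is finite, we have $V(f)=V(f\wedge M)+T_M(f)$. If $g\in C^n_M(x)$ satisfies $V(g)>-\infty$ and $f\in C^n(a)$, then $g+f\in C^n(x+a)$ and $V(g+f)\ge V(g)+T_M(f)$. Therefore
$$v^n_M(x)\le v^n(x)\le v^n_M(x)+e^n_M(x),\qquad v^n_M(x)+e^n_M(a)\le v^n(x+a).\tag{5.2}$$
Let $n\to\infty$ and then $M\to\infty$. Lemma 5.1 yields
$$v^0(x)\le\liminf_nv^n(x)\le\limsup_nv^n(x)\le v^0(x)+e(x)\tag{5.3}$$
and
$$v^0(x)+e(a)\le\limsup_nv^n(x+a).\tag{5.4}$$

(i) Pointwise convergence follows from (5.3). For $x\le x_0\le M$, (5.2) and (5.3) give
$$0\le v^0(x)-v^0_M(x)\le\limsup_ne^n_M(x_0),$$
and the right side tends to zero as $M\to\infty$. So $v^0$ is finite and continuous. The convergence is locally uniform because the functions $v^n$ are monotone.

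(ii) Tightness and the location of cluster points were proved in Section 4. Suppose that $f^n\Rightarrow F$ along a subsequence. Bounded convergence for gains and Fatou's lemma for losses give $\limsup_nV(f^n\wedge M)\le V(F\wedge M)$. Thus
$$v^0(x)-\limsup_ne^n_M(x)\le V(F\wedge M)\le v^0_M(x),$$
where the second inequality comes from Lemma 5.1. Letting $M\to\infty$ gives $V(F)=v^0(x)$. In the complete case, the law of $F$ belongs to $\mathcal D^0(x)$ by Lemma 4.1(i).

(iii) Given $x'<x$, choose a continuity point of $v^0$ in $(x'+a,x+a)$. Stability, monotonicity, and (5.4) imply $v^0(x')+e(a)\le v^0(x+a)$. Left-continuity now gives (2.2). Iterating, we obtain $v^0(1+ka)\ge v^0(1)+ke(a)$ for $k\in\mathbb N$. Hence
$$e(a)\le a\liminf_{x\to\infty}\frac{v^0(x)}x .$$
Together with (i), this proves the equivalence.

(iv) 1) *Condition (2.2) implies stability.* Along a subsequence, choose $f^n\in C^n(x)$ with $V(f^n)\to\limsup_nv^n(x)$. By Helly's theorem, we may assume that $H_n(y):=Q^n[f^n>y]$ converges to a nonincreasing function $H$ at its continuity points. Then $b:=\int_0^\infty H\le x$, and hence $MH(M)\to0$ as $M\to\infty$. We have
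$$E_{Q^n}[f^n\wedge M]=\int_0^MH_n,\qquad E_{Q^n}[f^n1_{\{f^n>M\}}]\le x-\int_0^MH_n+MH_n(M).$$
Fix $\varepsilon>0$. For every large continuity point $M$ and all large $n$, these prices are at most $b+\varepsilon$ and $x-b+\varepsilon$, respectively. Since $T_M(f^n)=T_M(f^n1_{\{f^n>M\}})$, we obtain
$$V(f^n)\le v^n_M(b+\varepsilon)+e^n_M(x-b+\varepsilon).$$
Passing to the limits and using (2.2) gives
$$\limsup_nv^n(x)\le v^0(b+\varepsilon)+e(x-b+\varepsilon)\le v^0(x+2\varepsilon).$$
With (5.3), this proves stability.

2) *Condition (2.3) implies $e\equiv0$.* For $f\in C^n(a)$, let $A_j=\{f>2^j\}$. Then $2^jQ^n[A_j]\le a$ and $\sum_j2^jQ^n[A_j]\le2a$. Therefore
$$T_{2^J}(f)\le\sum_{j\ge J}\Delta_jw(P^n[A_j])\le2\lambda a+\sum_{j\ge J}\sigma^n_j(a,\lambda).$$
Thus $e(a)\le2\lambda a$ for every $\lambda>0$.

3) *The converse.* Suppose that (2.3) fails for some $a$ and $\lambda$. Then there is $\eta>0$ such that, for every $J$, the series exceeds $\eta$ for infinitely many $n$. For such $J$ and $n$, choose finitely many indices $j\ge J$ and sets $A_j$ with
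$$t_j:=2^jQ^n[A_j]\le a,\qquad g_j:=\Delta_jw(P^n[A_j])\ge\lambda t_j,\qquad\sum_jg_j>\eta .$$
If $\sum t_j>2a$, delete indices one at a time until $a<\sum t_j\le2a$. In either case, the remaining indices satisfy $\sum t_j\le2a$ and $\sum g_j\ge\eta\wedge\lambda a$. The payoff $f=\max_j2^{j+1}1_{A_j}$ belongs to $C^n(4a)$, and $T_{2^J}(f)\ge\sum g_j$. Hence $e(4a)\ge\eta\wedge\lambda a>0$. □

### 5.3. Stability for All Preferences

*Proof of Theorem 2.6.* Since $c_n\ge r_nc_0$, (4.1) and (4.2) give $\mathcal D^n(x)\subset\mathcal D^0(x/r_n)$. This proves the last assertion.

Under (a), it follows that $\limsup_nv^n(x)\le v^0(x+)$. Truncation and Lemma 4.1(ii) give $\liminf_nv^n(x)\ge v^0(x-)$. So (a) implies (b), which clearly implies (c).

Assume (c). We apply it to three functionals of the form $\int_0^\infty w(G)\,dU$.

First, take $U(y)=y\wedge1$ and $w(u)=u$. The Neyman–Pearson lemma gives $v^n(x)=L_n^{-1}(x\wedge1)$, so $L_n\to L_0$ pointwise. The derivatives of these convex functions then converge almost everywhere, which means that $\varphi^n\Rightarrow\varphi^0$.

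Second, take $U(y)=1-e^{-y}$ and $w=\sqrt{L_0}$. Theorem 2.5(i), applied to the constant sequence of models, shows that $v^0$ is continuous. If $c_0(G)\le1/2$, the Cauchy–Schwarz inequality gives
$$V(G)=\int_0^\infty\sqrt{L_0(G(y))}\,e^{-y}\,dy\le\frac12,$$
with equality only for the atomless law $G^*(y)=L_0^{-1}(e^{-2y})$. Choose $f^n\in C^n(1/2)$ with $V(f^n)\to1/2$. Since $V$ is weakly continuous, tightness and Lemma 4.1(i) imply $f^n\Rightarrow G^*$. The largest atom of the law of $f^n$ therefore tends to zero. Its mass is at least $\delta_n$, so $\delta_n\to0$.

Third, take $U(y)=y$ and $w=L_0$. Then $V=c_0$ and $v^0(x)=x$. The payoffs $1_A/Q^n[A]$ show that
$$L_0(P^n[A])\le v^n(1)\,Q^n[A].$$
Every point on the graph of $L_n$ is a convex combination of two points of the form $(P^n[A],Q^n[A])$. Convexity of $L_0$ gives $L_0\le v^n(1)L_n$, and so $r_n\ge1/v^n(1)\to1$. □

## 6. CONCLUSION

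Behavioral demand can be unstable because the available gambles change in the limit, or because utility escapes to ever larger payoffs. Within our two settings, the first effect is excluded by vanishing atoms in complete markets, and by price movement up to the horizon in incomplete ones. The second is measured by the escape function, whose vanishing is equivalent to stability when the limiting value is sublinear.

Our results concern nonnegative wealth and law-invariant preferences. In the incomplete case, we obtain optimal laws in the closure of the affordable laws and do not assert that they are attained.

## APPENDIX

Throughout, (3.2) holds and $n$ is large. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $k$, or $s$. Write $N=n+1$, $\xi=\xi_n$, and $\varepsilon=\varepsilon_n$. Put $\nu=4$ if $p=1/2$ and $\nu=3$ otherwise, so that $\varepsilon$ is of order $N^{1-\nu/2}$.

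Let $g=\log\Phi$. We use the standard bounds $0<g'(z)\le1+|z|$ and $0<-g''<1$. Both $g'$ and $-g''$ are bounded away from zero on each half-line $(-\infty,R]$.

### A.1. Binomial Tails

Let $\Sigma$ be the number of ones, and let $\pi_k(t)$ be the probability of $\{\Sigma\ge k\}$ when the success probability is $t$. For $1\le k\le n$, put
$$x=\frac kN,\qquad m=m_k=\frac{\sqrt N(x-p)}\sigma,\qquad I(x)=\int_p^x\frac{x-t}{t(1-t)}\,dt .$$
Thus $I(x)$ is the Bernoulli relative entropy of $x$ with respect to $p$.

**LEMMA A.1.** *There are numbers $\Lambda_k$, depending on $n$, such that, uniformly in $k$ and for $t\in\{p_n,q_n\}$,*
$$
\begin{aligned}
\log\pi_k(t)&=g(\xi(t)-m)-\Lambda_k+O(\varepsilon)&&\text{if }m\ge0,\\
\log(1-\pi_k(t))&=g(m-\xi(t))-\Lambda_k+O(\varepsilon)&&\text{if }m\le0.
\end{aligned}\tag{A.1}
$$
*If $p\ge1/2$ and $m\ge0$, then $\Lambda_k\ge c\varepsilon m^\nu$. For every $p$, uniformly for $|m|\le\log n$,*
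$$\Phi^{-1}(\pi_k(t))=\xi(t)-m+O\big(\varepsilon(1+|m|^\nu)\big).\tag{A.2}$$

*Proof.* The function $\pi_k$ is the distribution function of the beta law with parameters $k$ and $N-k$. Substituting $z=\xi(t)$ in the beta integral gives
$$\pi_k(t)=\frac1{Z_k}\int_{-\infty}^{\xi(t)}e^{mz-W(z)}\,dz,$$
where
$$W(z)=N\log\big(1-p+pe^{z/(\sigma\sqrt N)}\big)-\frac{p\sqrt Nz}\sigma,\qquad Z_k=\frac{\sigma\sqrt N\,\mathrm B(k,N-k)}{p^k(1-p)^{N-k}}.$$
We have $W(0)=W'(0)=0$ and $W''(\xi(t))=t(1-t)/\sigma^2$. As a function of $\log(t/(1-t))$, the product $t(1-t)$ has bounded first and second derivatives, and the first vanishes at $t=1/2$. Hence
$$|W(z)-z^2/2|\le C\varepsilon|z|^\nu\quad\text{for all }z .$$
Convexity then gives $W(z)\ge|z|/4$ for $|z|\ge1$. It follows that
$$\big|e^{-W(z)}-e^{-z^2/2}\big|\le C\varepsilon e^{-|z|/5}.$$

Let $m\ge0$, and integrate against $e^{m(z-\xi(t))}$ over $z\le\xi(t)$. The error integrates to at most $C\varepsilon/(1+m)$. Since $\xi(t)$ is bounded, $e^{-z^2/2}$ integrates to at least $c/(1+m)$. This proves the first line of (A.1) with $\Lambda_k=\log(Z_k/\sqrt{2\pi})-m^2/2$. The second line follows in the same way by integrating over $z\ge\xi(t)$.

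Stirling's formula gives
$$\Lambda_k=N\int_p^x(x-t)\Big(\frac1{t(1-t)}-\frac1{\sigma^2}\Big)dt+\frac12\log\frac{\sigma^2}{x(1-x)}+\tau_k,$$
where $0\le\tau_k\le\frac1{12k}+\frac1{12(N-k)}$. Note that $\sigma^2-t(1-t)=(t-p)(t+p-1)$.

For $x\ge p\ge1/2$, all three terms are nonnegative, and the first is at least $cN(x-p)^\nu\ge c\varepsilon m^\nu$. For any $p$ and $|m|\le\log n$, the same formula gives $|\Lambda_k|\le C\varepsilon(1+|m|^\nu)=o(1)$. Now (A.1) and the lower bound on $g'$ imply (A.2). □

Let $\Gamma_n=L_n^{-1}$, so that $\Gamma_0(s)=\Phi(\Phi^{-1}(s)+\theta)$. By (3.2),
$$\varphi^n=\exp\big(-\lambda_n(\Sigma-np_n)+O(1)\big),\qquad\lambda_n\sim\frac\theta{\sigma\sqrt n},\tag{A.3}$$
where the $O(1)$ term is deterministic. Thus $\varphi^n$ decreases in $\Sigma$, and $\Gamma_n$ is piecewise linear with interior vertices $(s_k,u_k):=(\pi_k(q_n),\pi_k(p_n))$.

By Hoeffding's lemma, each negative moment of $\varphi^n$ is bounded in $n$. Apply (3.1) at the vertices and use the concavity of $s^\beta$ between them. For every $\beta\in(0,1)$, this gives
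$$s\le\Gamma_n(s)\le Cs^\beta .\tag{A.4}$$
Since $\varphi^0$ has moments of all orders, Hölder's inequality also gives (A.4) for $n=0$, as well as
$$1-\Gamma_0(s)\ge c(1-s)^{1/\beta}.\tag{A.5}$$

**LEMMA A.2.** *For every $\beta\in(0,1)$, we have $|\Gamma_n(s)-\Gamma_0(s)|\le C\varepsilon\big(s(1-s)\big)^\beta$ on $[0,1]$.*

*Proof.* Suppose first that $s\in[s_{k+1},s_k]$, where $|m_k|,|m_{k+1}|\le\log n$. Put $z=\Phi^{-1}(s)$. By (A.2),
$$\Phi^{-1}(s_k)-\Phi^{-1}(s_{k+1})\le Cn^{-1/2}(1+|z|^\nu).$$
In particular, $\Phi'(z)$ and $\Phi'(z+\theta)$ vary by bounded factors on this interval.

At the two vertices, (A.2) bounds $|\Gamma_n-\Gamma_0|$ by $C\varepsilon(1+|z|^\nu)\Phi'(z+\theta)$. Since $\Gamma_0''(s)=-\theta\Phi'(z+\theta)/\Phi'(z)^2$, the distance between $\Gamma_0$ and its chord is at most $Cn^{-1}(1+|z|^{2\nu})\Phi'(z+\theta)$. Both bounds are at most $C\varepsilon(\Phi(z)\Phi(-z))^\beta$, as required.

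For all other $s$, (A.2) gives $s\wedge(1-s)\le e^{-(\log n)^2/3}$. Fix $\beta'\in(\beta,1)$. By (A.4),
$$|\Gamma_n(s)-\Gamma_0(s)|\le\min(Cs^{\beta'},1-s).$$
This proves the claim, because $e^{-(\log n)^2/3}$ decays faster than any power of $n$. □

### A.2. Proof of Theorem 3.2

Lemma A.2 gives $L_n\to L_0$, and hence $\varphi^n\Rightarrow\varphi^0$. Since $\delta_n\le e^{-cn}$, Assumption 2.1 holds.

1) *Part (i) for $p\ge1/2$.* Since $L_0$ is convex and $L_n$ is piecewise linear, it suffices to prove $s_k\ge(1-C\varepsilon)L_0(u_k)$ for all $k$.

If $m<-\log n$, then (A.2) and monotonicity in $k$ give $s_k\ge1-\varepsilon$. If $-\log n\le m<0$, then (A.2) gives $L_0(u_k)\ge c$ and
$$|s_k-L_0(u_k)|\le C\varepsilon(1+|m|^\nu)\,\Phi'(\xi(q_n)-m)\le C\varepsilon .$$

Now let $m\ge0$. Put $z=\xi(p_n)-m$, and define $d$ by $u_k=\Phi(z-d)$. The function $D(y):=g(y-\theta)-g(y)$ satisfies $0<D'\le\theta$, and $D'\ge c$ on $(-\infty,z]$.

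The term $\Lambda_k$ cancels in the ratio $s_k/u_k$, so (A.1) and (3.2) give $\log(s_k/u_k)\ge D(z)-C\varepsilon(1+m)$. Also, $\log(L_0(u_k)/u_k)=D(z-d)$. Hence
$$\log\frac{s_k}{L_0(u_k)}\ge D(z)-D(z-d)-C\varepsilon(1+m).\tag{A.6}$$
Lemma A.1 further yields
$$g(z)-g(z-d)=\Lambda_k+O(\varepsilon)\ge\varepsilon(cm^\nu-C).$$
Fix $\bar m\ge1$ such that the right side is at least $c\varepsilon m^\nu/2$ for $m\ge\bar m$.

If $m\le\bar m$, the lower bound on $g'$ gives $d\ge-C\varepsilon$. So the right side of (A.6) is at least $-C\varepsilon$.

If $m>\bar m$, then $d>0$, and the upper bound on $g'$ gives $d(m+d)\ge c\varepsilon m^\nu$. Since $\varepsilon m^{\nu-2}$ is bounded, this implies $d\ge c\varepsilon m^{\nu-1}$. The right side of (A.6) is then at least
$$\varepsilon\big(cm^{\nu-1}-C(1+m)\big)\ge-C\varepsilon,$$
because $\nu\ge3$. Thus $r_n\ge1-C\varepsilon$.

2) *Part (i) for $p<1/2$.* Fix $x\in(p,1/2)$. Then $\sqrt{2I(x)}<(x-p)/\sigma$. Let $A=\{\Sigma\ge xn\}$. Stirling's formula gives $u:=P^n[A]=e^{-nI(x)+o(n)}$, and therefore
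$$L_0(u)/u=\exp\big(-\theta\sqrt{2nI(x)}+o(\sqrt n)\big).$$
By (A.3),
$$Q^n[A]/u\le\exp\big(-\theta\sqrt n\,(x-p)/\sigma+o(\sqrt n)\big).$$
Hence $r_n\le Q^n[A]/L_0(u)\to0$. The assertions on stability in (i) follow from Theorem 2.6.

3) *Distorted probabilities at equal prices.* Order the paths by decreasing $\Sigma$. Let $B(s)$ be the largest initial segment with $Q^n[B(s)]\le s$, and put $\tilde\Gamma_n(s)=P^n[B(s)]$. Then $\Gamma_n-\delta_n\le\tilde\Gamma_n\le\Gamma_n$.

Fix $\gamma'\in(\gamma,\alpha)$. We claim that, for $\Gamma\in\{\Gamma_n,\tilde\Gamma_n\}$ and all $s\in[0,1]$,
$$|w(\Gamma(s))-w(\Gamma_0(s))|\le C\varepsilon s^{\gamma'},\qquad|\bar w(1-\Gamma(s))-\bar w(1-\Gamma_0(s))|\le C\varepsilon.\tag{A.7}$$
For $0<b\le1$, we have $|t^b-u^b|\le|t-u|u^{b-1}$. Integrating the bound on $w'$ therefore gives
$$|w(t)-w(u)|\le C|t-u|\big(u^{\alpha-1}+(1-u)^{\kappa-1}\big).$$
Take $t=\Gamma_n(s)$ and $u=\Gamma_0(s)$. By Lemma A.2, (A.4), and (A.5), the right side is at most
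$$C\varepsilon\big(s(1-s)\big)^\beta\big(s^{\alpha-1}+(1-s)^{(\kappa-1)/\beta}\big).$$
For $\beta$ close to one, this is at most $C\varepsilon s^{\gamma'}$. The same calculation, with $\kappa$ in place of $\alpha$, gives the bound for $\bar w$.

Both distortions are Hölder continuous, so replacing $\Gamma_n$ by $\tilde\Gamma_n$ causes an error of at most $Ce^{-cn}$. For $w$, this error is also at most $w(\Gamma_n(s))\le Cs^{\alpha\beta}$, where we may take $\alpha\beta>\gamma'$. A weighted geometric mean of the two bounds is at most $Ce^{-cn}s^{\gamma'}$. This proves (A.7).

4) *Part (ii).* Let $x\le x_0$, and let $H$ be a survival function with $\int_0^\infty H\le x$. Then $H(y)\le x_0/y$. Inserting (A.7) in the second line of (2.1) gives, for $\Gamma\in\{\Gamma_n,\tilde\Gamma_n\}$,
$$|V(\Gamma\circ H)-V(\Gamma_0\circ H)|\le C\varepsilon\Big(-U(0)+\int_{y_*}^\infty(x_0/y)^{\gamma'}\,dU(y)\Big)\le C\varepsilon.\tag{A.8}$$
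The integral is finite because $\gamma'>\gamma$.

By (4.2), $v^0(x)$ is the supremum of $V(\Gamma_0\circ H)$ over all such $H$. If $f\in C^n(x)$ and $H(y)=Q^n[f>y]$, then $G_f\le\Gamma_n\circ H$. So (A.8) gives $v^n(x)\le v^0(x)+C\varepsilon$.

Conversely, given $H$, define $f(\omega)=\sup\{y\ge0:\omega\in B(H(y))\}$, with $\sup\emptyset=0$. This is finite, and $\{f>y\}=B(H(y))$ for all but finitely many $y$. Hence $f\in C^n(x)$ and $V(f)=V(\tilde\Gamma_n\circ H)$. A second application of (A.8) gives $v^n(x)\ge v^0(x)-C\varepsilon$. □
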